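# Generalization Limits of Transfer Learning: Parameter Transfer versus Sample Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A source task can pass either its learned parameters or its training samples to a target task. Ju, Lin, Squillante, Liang and Shroff analyze parameter transfer for linear regression with common and task-specific features. They give rules for allocating features and leave sample transfer open. We prove lower bounds that show how far any algorithm can improve on their methods. Suppose that there are $s$ common features and that the ground truth has an arbitrary known Gaussian prior. Then no algorithm with $n_1$ source and $n_2$ target samples beats a rescaled form of fine-tuning whose source model was trained on $n_1+\min\{n_2,s\}+2$ samples. This holds with no error term, in every dimension and at every noise level. In the worst case, the number of extra source samples needed is $n_2+1$ or $n_2+2$, and no number of extra target samples can replace them. We also determine the asymptotically sharp loss of feature allocation without rescaling, when the source has at least as many samples as the target. For example, with about four times the data, underparameterized least squares with frozen common parameters is within a factor of two of every algorithm.

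## 1 Introduction

Parameter transfer gives the target learner one vector. Sample transfer gives it the whole source data set, and thus also tells it which directions the source has measured well. Parameter transfer is much cheaper, so it is natural to ask how much accuracy it gives up.

Ju et al. [1] study parameter transfer between two linear tasks that share only some of their features. The transferred parameters are either frozen (Option A) or used as the starting point of training (Option B). Their error formulas lead to two design rules: put redundant features in the task-specific part, and sometimes drop weak true features. These formulas compare designs with one another. They do not say how far the best design is from the best algorithm, which may use the source samples directly.

At equal sample sizes, the ratio of the two errors can be infinite. We therefore measure the gap in samples, and find that it has a nearly exact value. *Sample transfer is worth at most $n_2+2$ additional source samples, and sometimes at least $n_2+1$.* This value does not depend on the size of the source data set, the dimension, the noise or the similarity of the tasks. The learner that achieves it is Option B with rescaled features. We then consider the designs of [1] without rescaling. We bound the error of every algorithm from below by an explicit multiple of the error of underparameterized Option A. An example shows that *overparameterization, redundant features and Option B together cannot improve this multiple in the worst case*.

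### 1.1 Related Work

Parameter transfer in linear models is analyzed in [1–5]. In particular, [3] introduces a noisy linear relation between the tasks and derives the best linear estimator given a source model and the target data. Our fine-tuning step is an estimator of this kind. Estimators that pool the samples are analyzed in [6, 7]. These works mainly compute or bound the errors of particular procedures.

Our proofs need the expected posterior covariance of a single task. Its approximation through a fixed-point equation is well known [8], and finite-sample guarantees are given in [9–11]. For example, [9] obtains relative error $O(r^{-1/2})$ when the stable rank $r$ exceeds the sample size by a constant factor. We need a comparison with no error term and no condition on the spectrum, which we prove in Lemma 5. The idea of giving the weaker algorithm more resources is borrowed from competitive analysis [12]. Constant-factor guarantees for keeping or dropping coordinates are known for a single task, in sequence models [13] and with fixed inputs [14].

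The closest results are [15] and [16]. In [15], matrix-valued regularization matches the rate of joint training when the tasks have the same coefficients and commuting covariances. In [16], pretraining followed by fine-tuning attains the exponent of the joint minimax rate for a range of commuting power-law spectra. These results compare rates. Ours compares the errors themselves at every finite sample size, and it needs neither commutation nor spectral decay. On the other hand, we assume Gaussian source features and a known Gaussian prior.

## 2 System Model

### 2.1 Ground truth

Task $1$ is the source and task $2$ is the target. Task $i$ has parameters $\theta_i=(w_i,q_i)\in\mathbb R^{d_i}$. The part $w_i\in\mathbb R^s$ belongs to the common features, and $q_i$ belongs to the task-specific features. Let $H$ be the matrix that copies the common part, so that $H(w,q)=(w,0)\in\mathbb R^{d_2}$.

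No positive lower bound holds for one fixed ground truth, because an algorithm could simply output it. We therefore average over the ground truth.

**Assumption 1.** We have $\theta_1\sim\mathcal N(0,\Gamma)$ and $\theta_2=H\theta_1+\xi$, where $\xi\sim\mathcal N(0,\Xi)$ is independent of $\theta_1$. The matrices $\Gamma,\Xi\succeq0$ are arbitrary.

Thus $\Gamma$ describes the strength of the source features, and $\Xi$ describes $w_2-w_1$ and $q_2$. A redundant feature is an additional coordinate with variance zero, and it is not counted in $s$.

### 2.2 Training samples

The $n_i\ge1$ inputs of task $i$ are the rows of $U_i\in\mathbb R^{n_i\times d_i}$. The outputs are
$$y_i=U_i\theta_i+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma_i^2I),\quad\sigma_i\ge0 .$$

**Assumption 2.** The objects $U_1,U_2,\epsilon_1,\epsilon_2$ and $(\theta_1,\theta_2)$ are independent. The entries of $U_1$ are i.i.d. $\mathcal N(0,1)$. Unless stated otherwise, so are those of $U_2$.

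An *instance* is a choice of the dimensions and of $\Gamma,\Xi,\sigma_1,\sigma_2$. All learners know the instance.

### 2.3 Options of transfer

We compare three classes of learners, from the largest to the smallest.

**Sample transfer.** The estimate $\tilde\theta_2$ is any measurable function of $(U_1,y_1,U_2,y_2)$.

**Parameter transfer.** The source samples enter only through the starting point:
$$\tilde\theta_2=\theta_0+B\,(y_2-U_2\theta_0).\tag{1}$$
Here $\theta_0$ is any function of $(U_1,y_1)$, and the matrix $B$ is any function of $U_2$. This covers Options A and B, ridge regression centered at the source model, and any fixed number of gradient steps on the squared loss.

The best member of this class is the following *rescaled Option B* (Lemma 2):
$$\theta_0=H\Gamma U_1^T(U_1\Gamma U_1^T+\sigma_1^2I)^+y_1,\qquad B=C_0U_2^T(U_2C_0U_2^T+\sigma_2^2I)^+ ,\tag{2}$$
where $C_0=\mathbb E[(\theta_2-\theta_0)(\theta_2-\theta_0)^T]$. The matrix $C_0$ does not depend on the data, so only $s$ numbers are transferred. This is Option B with the features rescaled by $\Gamma^{1/2}$ and $C_0^{1/2}$ and with a ridge term. The ridge term is the limit of adding many small redundant task-specific features [17].

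**Feature allocation.** Before seeing the data, a *design* chooses three sets:

1. the features of the source model;
2. the common features among them whose learned values are transferred;
3. the features trained on the target task.

The sets may omit true features and may contain any number of redundant ones. A feature that is not transferred is treated as task-specific and starts at zero. Each training step returns the least-squares solution closest to its starting point. Option A of [1] is the case where the third set is disjoint from the second. Option B is the case where the third set contains the second.

### 2.4 Performance evaluation

We use the expected model error $\mathbb E\|\tilde\theta_2-\theta_2\|^2$. Its infima over the three classes are denoted by $\mathcal L_{\rm sam}(n_1,n_2)$, $\mathcal L_{\rm par}(n_1,n_2)$ and $\mathcal L_{\rm alloc}(n_1,n_2)$. Let $\mathcal L_{\rm A}(n_1,n_2)$ be the minimum over Option A designs that use no redundant features and train at most $n_i-2$ parameters on task $i$. Then
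$$\mathcal L_{\rm sam}\le\mathcal L_{\rm par}\le\mathcal L_{\rm alloc}\le\mathcal L_{\rm A}.$$
Throughout, $k:=\min\{n_2,s\}$.

## 3 Main Results

The first theorem bounds the advantage of sample transfer, and the second shows that the bound is tight to within one sample. The third treats feature allocation.

**Theorem 1 (lower bound for sample transfer).** *For every instance and every distribution of the target inputs, including fixed inputs,*
$$\mathcal L_{\rm sam}(n_1,n_2)\ \ge\ \mathcal L_{\rm par}(n_1+k+2,\ n_2).\tag{3}$$
*The same holds for an arbitrary matrix $H$, with $s=\operatorname{rank}H$.*

**Theorem 2 (tightness).** *Fix any $n_1,n_2\ge1$.*

*(a) There is an instance with $\mathcal L_{\rm sam}(n_1,n_2)=0$ and $\mathcal L_{\rm par}(n_1+n_2-1,n_2)>0$.*

*(b) There is an instance with fixed target inputs such that $\mathcal L_{\rm sam}(n_1,n_2)<\mathcal L_{\rm par}(n_1+n_2,n_2)$.*

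*(c) For every $N_2\ge1$ and $\Lambda>0$, there is an instance with $s=1$ such that $\mathcal L_{\rm par}(n_1,N_2)>\Lambda\,\mathcal L_{\rm sam}(n_1,n_2)$.*

**Theorem 3 (feature allocation).** *Consider instances in which $\Gamma$ and $\Xi$ are diagonal.*

*(a) If $N_1\ge n_1+k+3$ and $N_2\ge n_2+3$, then*
$$\mathcal L_{\rm sam}(n_1,n_2)\ \ge\ \Big(1-\frac{n_1+1}{N_1-k-1}\Big)\Big(1-\frac{n_2+1}{N_2-1}\Big)\,\mathcal L_{\rm A}(N_1,N_2).\tag{4}$$

*(b) Let $n_i=\lfloor\alpha_im\rfloor$ and $N_i=\lfloor\beta_im\rfloor$, where the constants are positive, $\beta_1>\alpha_1+\alpha_2$ and $\beta_1\ge\beta_2>\alpha_2$. There is a sequence of instances such that*
$$\lim_{m\to\infty}\frac{\mathcal L_{\rm sam}(n_1,n_2)}{\mathcal L_{\rm alloc}(N_1,N_2)}=\Big(1-\frac{\alpha_1}{\beta_1-\alpha_2}\Big)\Big(1-\frac{\alpha_2}{\beta_2}\Big).$$

The proofs are in Appendices B, C and D. We first discuss what the theorems imply.

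### 3.1 Insights for sample transfer

**(1) The value of sample transfer is set by the size of the target data set.** Let $\Delta$ be the least number of extra source samples with which parameter transfer matches sample transfer for all instances and all target inputs. Theorems 1 and 2(b) give
$$\Delta\in\{n_2+1,\ n_2+2\}\qquad\text{for all }n_1,n_2 .$$
For Gaussian target inputs, Theorems 1 and 2(a) give $n_2\le\Delta\le n_2+2$.

The proof shows where the advantage comes from. The target samples remove some of the uncertainty about $\theta_1$, which makes the source samples more informative about the rest. They can do so in at most $k$ directions, and each direction saves at most one source sample.

**(2) Few common features leave little to gain.** By Eq. (3), $s+2$ extra source samples always suffice, however many task-specific features and target samples there are.

**(3) Target samples cannot replace source samples.** When $s=1$, three extra source samples close the gap on every instance. By Theorem 2(c), no number of target samples chosen independently of the instance comes within even a constant factor.

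### 3.2 Insights for feature allocation

**(4) The simplest design is always competitive.** If $n_2\le n_1$, Eq. (4) gives
$$\mathcal L_{\rm A}(4n_1+5,\ 4n_2+5)\le2\,\mathcal L_{\rm sam}(n_1,n_2).$$
The design in the proof drops every feature whose variance is below a threshold. Thus the second rule of [1] is enough for this guarantee.

**(5) Allocation cannot replace rescaling.** Take $n_1=n_2=n$ and give the design $\beta n$ samples per task, with $\beta>2$. By Theorem 3, the worst-case ratio of its error to that of sample transfer tends to exactly $\beta/(\beta-2)$. This remains so when Option B and all overparameterized designs are allowed. Hence no constant multiple of the data lets allocation match sample transfer, whereas rescaling needs only $n+2$ more source samples. In the example, each task has one very strong task-specific feature. Any overparameterized fit leaks this feature into the common parameters.

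## 4 Further Discussion

### 4.1 When does sample transfer help at equal sample sizes?

**When $k\ll n_1$, it helps little if the source is clearly underparameterized or clearly overparameterized.** We measure overparameterization by the effective dimension $r:=(\sigma_1^2+\operatorname{tr}\Gamma)/\|\Gamma\|$.

**Proposition 1.** *Let $\sigma_1>0$, $\Gamma\ne0$ and $n_1\ge2$. Then $\mathcal L_{\rm par}(n_1,n_2)\le\lambda\,\mathcal L_{\rm sam}(n_1,n_2)$, where one may take*
$$\lambda=\begin{cases}1+\dfrac{k+2}{n_1-d_1-1},&\text{if }n_1>d_1+1,\\[3mm]\Big(1+\dfrac{k+2}{n_1-1}\Big)^{r/(r-n_1-k-1)},&\text{if }r>n_1+k+1.\end{cases}$$

If either condition holds with a constant factor to spare and $k\le n_1$, the relative gain is $O((k+1)/n_1)$. In contrast, the unbounded gains in Theorem 2 occur within $k$ samples of the source's interpolation threshold.

### 4.2 What is not settled?

We do not decide whether $\Delta$ equals $n_2+1$ or $n_2+2$. Theorem 3(b) proves sharpness only asymptotically and only for $N_1\ge N_2$. Theorem 2 concerns learners of the form (1). Some restriction is necessary there, since one unrestricted real number can encode the whole source data set. The lower bounds (3) and (4) place no restriction on the algorithm.

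## 5 Conclusion

We have bounded how far any algorithm can improve on parameter transfer under partial similarity. With rescaled features, the whole advantage of keeping the source samples is at most $\min\{n_2,s\}+2$ source samples. Without rescaling, dropping weak features already gives the best worst-case guarantee available to the designs of [1], in the range covered by Theorem 3(b). Natural next steps are to estimate the rescaling from data and to allow non-Gaussian source features.

---

# Supplemental Material

## A Some useful lemmas

We use the following standard facts. Let $U$ be an $a\times b$ standard Gaussian matrix with $a\le b$, and let $W=UU^T$. Then $W$ is independent of $W^{-1/2}U$. If $b\ge a+2$, then $\mathbb EW^{-1}=I/(b-a-1)$. Otherwise $\mathbb E\operatorname{tr}W^{-1}=\infty$.

For $C\succeq0$, define
$$\Pi_{U,\sigma}(C):=C-CU^T(UCU^T+\sigma^2I)^+UC,\qquad \Psi_t(C):=C(I+tC)^{-1}.$$
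The first matrix is the covariance of $\theta\sim\mathcal N(0,C)$ given $U\theta+\mathcal N(0,\sigma^2I)$. The second is the special case $U=\sqrt t\,I$, $\sigma=1$. Write $\Sigma_n:=\Pi_{U_1,\sigma_1}(\Gamma)$ when $U_1$ has $n$ rows, and
$$F(C):=\Pi_{U_2,\sigma_2}(HCH^T+\Xi).$$

### A.1 Gaussian conditioning

**Lemma 1.** *For every matrix $B$,*
$$\Pi_{U,\sigma}(C)\preceq(I-BU)C(I-BU)^T+\sigma^2BB^T,$$
*with equality for $B=CU^T(UCU^T+\sigma^2I)^+$. Consequently, $\Pi_{U,\sigma}(C)$ is nondecreasing in $(C,\sigma)$ and continuous along decreasing sequences. Also, $\Pi_{U,\sigma}(\lambda C)\preceq\lambda\Pi_{U,\sigma}(C)$ for $\lambda\ge1$.*

*Proof.* The right side is the error covariance of the linear estimator with matrix $B$, and the stated $B$ gives the conditional mean. For fixed $B$, the right side has all three properties. They are preserved when each quadratic form is minimized over $B$; for the continuity, we exchange two infima. ∎

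**Lemma 2.** *We have*
$$\mathcal L_{\rm sam}(n_1,n_2)=\mathbb E\operatorname{tr}F(\Sigma_{n_1}),\qquad\mathcal L_{\rm par}(n_1,n_2)=\mathbb E\operatorname{tr}F(\mathbb E\Sigma_{n_1}).$$
*The learner (2) attains the second value. Redundant features change neither value.*

*Proof.* Given the source samples, $\theta_2$ is Gaussian with covariance $H\Sigma_{n_1}H^T+\Xi$. Conditioning further on the target samples gives the first formula.

The error of (1) is $(I-BU_2)(\theta_2-\theta_0)-B\epsilon_2$. Given the source samples and $U_2$, its second moment matrix is at least
$$(I-BU_2)(H\Sigma_{n_1}H^T+\Xi)(I-BU_2)^T+\sigma_2^2BB^T,$$
with equality when $\theta_0$ is the conditional mean, as in (2). Since $B$ does not depend on the source samples, averaging over them replaces $\Sigma_{n_1}$ by $\mathbb E\Sigma_{n_1}$. Lemma 1 then gives the second formula. Coordinates of variance zero only add zero rows and columns to $\Sigma_{n_1}$ and $F$. ∎

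**Lemma 3.** *Fix $U_2$ and let $\Gamma':=\operatorname{Cov}(\theta_1\mid y_2)$. Then $0\preceq\Gamma'\preceq\Gamma$ and $\operatorname{rank}(\Gamma-\Gamma')\le k$. Moreover, there are matrices $H'$ and $\Xi'\succeq0$ such that, for every $U$ and $\sigma$,*
$$F(\Pi_{U,\sigma}(\Gamma))=H'\,\Pi_{U,\sigma}(\Gamma')\,H'^T+\Xi'.\tag{5}$$

*Proof.* We have $\Gamma-\Gamma'=\Gamma H^TU_2^T\operatorname{Cov}(y_2)^+U_2H\Gamma$, and $\operatorname{rank}(U_2H)\le k$.

By joint Gaussianity, $\theta_2=H'\theta_1+H''y_2+\xi'$ for some matrices $H',H''$ and some $\xi'$ independent of $(\theta_1,y_2)$. Let $\Xi'=\operatorname{Cov}(\xi')$. Let $y=U\theta_1+\epsilon$ with independent noise of variance $\sigma^2$. Both sides of (5) equal $\operatorname{Cov}(\theta_2\mid y,y_2)$. The left side conditions on $y$ first, and the right side conditions on $y_2$ first. ∎

### A.2 The expected posterior covariance

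**Lemma 4.** *Let $A\succeq0$ be a random $2\times2$ matrix whose law is invariant under conjugation by rotations. Let $0<x\le y$ and $G=(\operatorname{diag}(x,y)+A)^{-1}$. Then*
$$\frac1{\mathbb EG_{11}}-x\ \le\ \frac1{\mathbb EG_{22}}-y .$$

*Proof.* We may write $A=\lambda I+\mu uu^T$, where $\lambda,\mu\ge0$ and $u=(\cos\phi,\sin\phi)$, with $\phi$ uniform and independent of $(\lambda,\mu)$. Put
$$a=\sqrt{1+\mu/(x+\lambda)},\qquad b=\sqrt{1+\mu/(y+\lambda)}.$$
The Sherman–Morrison formula gives
$$G_{11}=\frac1{x+\lambda}\Big(1-\frac{a^2-1}{a^2+b^2\tan^2\phi}\Big).$$
The variable $\tan\phi$ is standard Cauchy, so $\mathbb E_\phi(a^2+b^2\tan^2\phi)^{-1}=1/(a(a+b))$. Hence
$$\mathbb E_\phi G_{11}=\frac{1+ab}{(x+\lambda)\,a(a+b)}=\frac1{x+Q},\qquad Q:=\lambda+\frac{\mu}{1+ab}.$$
The variable $Q$ is symmetric in $a$ and $b$. Thus $\mathbb E_\phi G_{22}=1/(y+Q)$ with the same $Q$.

The function $h(z)=z/(1+(y-x)z)$ is concave on $z\ge0$ and maps $1/(x+Q)$ to $1/(y+Q)$. Jensen's inequality gives $\mathbb EG_{22}\le h(\mathbb EG_{11})$, which is the claim. ∎

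For a given noise level $\sigma$, define
$$f_C(t):=\sigma^2t+\operatorname{tr}\big[tC(I+tC)^{-1}\big],$$
and let $t_\nu(C)$ be the solution of $f_C(t)=\nu$. If $\sigma>0$, it exists and is unique for every $\nu\ge0$.

**Lemma 5.** *Let $C\succeq0$ and $\sigma>0$, and let $U$ be standard Gaussian with $n\ge1$ rows. Then*
$$\Psi_{t_{n+1}(C)}(C)\ \preceq\ \mathbb E\,\Pi_{U,\sigma}(C)\ \preceq\ \Psi_{t_{n-1}(C)}(C).$$

*Proof.* By rotation invariance, and after deleting zero coordinates, we may take $C=\operatorname{diag}(\tau_1,\dots,\tau_d)$ with all $\tau_j>0$. Steps 1–3 prove the statement for $\sigma=0$ and $d\ge n+2$, where $t_{n\pm1}$ also exist. Step 4 deduces the lemma.

Let $z_j$ be the columns of $U$. Put $K=\sum_j\tau_jz_jz_j^T$ and $\Sigma=\Pi_{U,0}(C)$. A subscript $-j$ on $K$ means that the $j$-th term is removed. Then
$$\Sigma_{jj}=\tau_j-\tau_j^2z_j^TK^{-1}z_j=\big(\tau_j^{-1}+z_j^TK_{-j}^{-1}z_j\big)^{-1}.\tag{6}$$
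Changing the signs of columns shows that $\mathbb E\Sigma$ is diagonal. Define $m_j\ge0$ by $\mathbb E\Sigma_{jj}=(\tau_j^{-1}+m_j)^{-1}$. We must prove that $t_{n-1}\le m_j\le t_{n+1}$.

*Step 1: if $\tau_j\ge\tau_l$, then $m_j\le m_l$.* The block of $\Sigma$ with indices $j,l$ is
$$\big(\operatorname{diag}(\tau_j^{-1},\tau_l^{-1})+Z^TK_{-j,-l}^{-1}Z\big)^{-1},\qquad Z=[z_j,z_l].$$
The matrix $K_{-j,-l}$ is almost surely invertible because $d-2\ge n$, and it is independent of $Z$. The law of $Z$ is invariant under rotations on the right. Lemma 4 therefore applies.

*Step 2: $m_j\le t_{n+1}$.* Let $\overline m=\mathbb E\operatorname{tr}K^{-1}$, which is finite because $d\ge n+2$. Append a feature $z_0$ with prior variance $\varepsilon\le\min_j\tau_j$, and denote the new coefficients by $m_j(\varepsilon)$. Step 1, Eq. (6) and Jensen's inequality give
$$m_j(\varepsilon)\le m_0(\varepsilon)\le\mathbb E\,z_0^TK^{-1}z_0=\overline m .$$
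Letting $\varepsilon\to0$ gives $m_j\le\overline m$, by bounded convergence.

Write $U=W^{1/2}V$ with $W=UU^T$. Then
$$\operatorname{tr}(K^{-1}W)=\operatorname{tr}(VCV^T)^{-1},\qquad\operatorname{tr}K^{-1}=\operatorname{tr}\big[(VCV^T)^{-1}W^{-1}\big].$$
Since $W$ and $V$ are independent, $\mathbb E\operatorname{tr}(K^{-1}W)=(d-n-1)\overline m$. Together with (6), this yields
$$(d-n-1)\,\overline m=\sum_j\mathbb E\,z_j^TK^{-1}z_j=\sum_j\frac{m_j}{1+\tau_jm_j}\le\sum_j\frac{\overline m}{1+\tau_j\overline m}=\overline m\,\big(d-f_C(\overline m)\big).$$
Hence $f_C(\overline m)\le n+1$, and $m_j\le\overline m\le t_{n+1}$.

*Step 3: $m_j\ge t_{n-1}$.* Since $t_0=0$, we may assume $n\ge2$. Let $R=\mathbb E\operatorname{tr}\Sigma$ and $\underline m=(n-1)/R$. Append one Gaussian row $u^T$ to $U$, call the result $\hat U$, and put $\hat K=\hat UC\hat U^T$. Also append a feature $z_0\in\mathbb R^{n+1}$ with prior variance $L\ge\max_j\tau_j$. Denote the coefficients of this enlarged system by $m_j(L)$.

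Let the rows of $O$ be an orthonormal basis of $z_0^\perp$. As $L\to\infty$,
$$(\hat K+Lz_0z_0^T)^{-1}\to O^T(O\hat KO^T)^{-1}O .$$
The matrix $O\hat U$ is standard Gaussian with $n$ rows. So the first expression in (6) and bounded convergence give $m_j(L)\to m_j$ for $j\ge1$.

By the second expression in (6) and the rotation invariance of $\hat K$,
$$\frac1{L^{-1}+m_0(L)}\le\mathbb E\frac1{z_0^T\hat K^{-1}z_0}=\mathbb E\frac1{\|z_0\|^2}\cdot\mathbb E\frac1{(\hat K^{-1})_{n+1,n+1}}=\frac R{n-1}.$$
The last step uses the Schur complement identity $1/(\hat K^{-1})_{n+1,n+1}=u^T\Sigma u$. Step 1 gives $m_j(L)\ge m_0(L)\ge\underline m-L^{-1}$, so $m_j\ge\underline m$. Therefore
$$n-1=\underline m\,R=\sum_j\frac{\tau_j\underline m}{1+\tau_jm_j}\le f_C(\underline m),$$
and $m_j\ge\underline m\ge t_{n-1}$.

*Step 4: noise.* Now let $\sigma>0$ and let $d$ be arbitrary. Append $\ell\ge n+2$ features with prior variance $\sigma^2/\ell$, and apply the noiseless result. As $\ell\to\infty$, their contribution to $K$ tends to $\sigma^2I$ almost surely. The block of the posterior covariance on the original coordinates thus tends boundedly to $\Pi_{U,\sigma}(C)$. Their contribution to $f$ is $\sigma^2t/(1+\sigma^2t/\ell)$, which tends to $\sigma^2t$. The limit $f_C$ is continuous and strictly increasing, so the roots $t_{n\pm1}$ converge as well. ∎

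**Lemma 6.** *In the setting of Lemma 5, suppose that $\|C\|\le v$ and $\sigma^2+\operatorname{tr}C\ge Mv$, where $v,M>0$. Then*
$$\mathbb E\,\Pi_{U,\sigma}(C)\succeq\Big(1-\frac{n+1}M\Big)C .$$

*Proof.* For all $t\ge0$,
$$f_C(t)\ge\frac{(\sigma^2+\operatorname{tr}C)\,t}{1+vt}\ge M\frac{vt}{1+vt}.\tag{7}$$
At $t=t_{n+1}(C)$, this gives $1/(1+vt)\ge1-(n+1)/M$. Now use Lemma 5 and $\Psi_t(C)\succeq C/(1+vt)$. ∎

### A.3 One training step of a design

Part (i) of the next lemma is the usual least-squares formula, also used in [1].

**Lemma 7.** *Train a set $J$ of $p$ coordinates on $N$ Gaussian samples with noise variance $\sigma^2$. Suppose that the error $e$ of the starting point is independent of the inputs and the noise. Put $\gamma_j=\mathbb Ee_j^2$ and $\omega=\sigma^2+\sum_{i\notin J}\gamma_i$. For $j\in J$, the mean squared error $\gamma_j'$ after training satisfies the following.*

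*(i) If $p\le N-2$, then $\gamma_j'=\omega/(N-p-1)$.*

*(ii) If $|p-N|\le1$ and $\omega>0$, then $\gamma_j'=\infty$.*

*(iii) If $p\ge N+2$ and $\rho=N/p$, then $\gamma_j'\ge(1-\rho)^2\gamma_j+\dfrac{\rho^2}{5N^2}\sum_{i\ne j}\gamma_i$.*

*Proof.* Let $U_J$ consist of the trained columns, and let $P=U_J^+U_J$. The new error on $J$ is $(I-P)e_J-U_J^+\eta$, where $\eta=U_{J^c}e_{J^c}+\epsilon$. Given $e$, the vector $\eta$ is centered, isotropic and independent of $U_J$. Thus
$$\gamma_j'=\mathbb E\big[((I-P)e_J)_j^2\big]+\frac\omega p\,\mathbb E\|U_J^+\|_F^2 .$$
Parts (i) and (ii) follow from the facts at the start of this appendix, since $P=I$ when $p\le N$.

In case (iii), the second term equals $\omega N/(p(p-N-1))\ge\omega\rho^2/N$. By sign symmetry, the first term equals
$$\gamma_j\,\mathbb E(1-P_{jj})^2+\sum_{i\in J\setminus\{j\}}\gamma_i\,\mathbb EP_{ij}^2 .$$
Here $P_{jj}\sim{\rm Beta}(N/2,(p-N)/2)$ has mean $\rho$, so $\mathbb E(1-P_{jj})^2\ge(1-\rho)^2$. Also $\sum_{i\ne j}P_{ij}^2=P_{jj}(1-P_{jj})$. Using $1-\rho\ge2/(3N)$, we obtain
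$$\mathbb EP_{ij}^2=\frac{N(p-N)}{p(p-1)(p+2)}\ge\frac{\rho^2(1-\rho)}{3N}\ge\frac{\rho^2}{5N^2}.\qquad∎$$

## B Proof of Theorem 1

First let $\sigma_1>0$. Fix $U_2$, take $\Gamma',H',\Xi'$ from Lemma 3, and use the noise level $\sigma_1$ in $f$.

Order eigenvalues decreasingly. Since $\operatorname{rank}(\Gamma-\Gamma')\le k$, Weyl's inequality gives $\lambda_j(\Gamma')\ge\lambda_{j+k}(\Gamma)$. Each eigenvalue contributes less than one to $f$, so $f_{\Gamma'}\ge f_\Gamma-k$. Set $t=t_{n_1+k+1}(\Gamma)$. Then $f_{\Gamma'}(t)\ge n_1+1$, which means that $t\ge t_{n_1+1}(\Gamma')$. Since $\Psi_t$ decreases in $t$, we obtain
$$\begin{aligned}\mathbb E_{U_1}F(\Sigma_{n_1})&=H'\,\mathbb E\big[\Pi_{U_1,\sigma_1}(\Gamma')\big]H'^T+\Xi'&&\text{(by Eq. (5))}\\&\succeq H'\,\Psi_t(\Gamma')\,H'^T+\Xi'&&\text{(by the lower bound of Lemma 5)}\\&=F(\Psi_t(\Gamma))&&\text{(by Eq. (5) with }U=\sqrt t\,I,\ \sigma=1)\\&\succeq F(\mathbb E\Sigma_{n_1+k+2})&&\text{(by the upper bound of Lemma 5).}\end{aligned}\tag{8}$$
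Taking the trace, averaging over $U_2$ and applying Lemma 2 proves (3). The argument uses only the rank of $H$.

As $\sigma_1\downarrow0$, both sides of (3) decrease to their values at $\sigma_1=0$, by Lemma 1 and bounded convergence. This proves the noiseless case. ∎

## C Proof of Theorem 2

All three examples have $\Xi=0$ and no target-specific features.

**(a)** Take $d_1=s=n_1+n_2$, $\Gamma=I$ and $\sigma_1=\sigma_2=0$. The pooled samples determine the parameters almost surely, so $\mathcal L_{\rm sam}(n_1,n_2)=0$. For $N<s$, the matrix $\Sigma_N$ projects onto a uniformly random subspace of dimension $s-N$. Thus $\mathbb E\Sigma_N=(1-N/s)I$, and Lemma 2 gives $\mathcal L_{\rm par}(N,n_2)=(1-N/s)\,n_1>0$.

**(b)** Take $d_1=s=n_2+1$, $\Gamma=\operatorname{diag}(L,\dots,L,\tau)$, $\sigma_1=1$ and $\sigma_2=0$. Let $u=(1,0,\dots,0,1)^T$, and let the rows of $U_2$ be a basis of $u^\perp$. For $C\succ0$, we then have $F(C)=uu^T/(u^TC^{-1}u)$. Since $\Sigma_n^{-1}=\Gamma^{-1}+U_1^TU_1$, for every $L$ we get
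$$\mathcal L_{\rm sam}(n_1,n_2)\le\mathbb E\frac2{\tau^{-1}+2\chi^2_{n_1}}=2\tau\big(1-2n_1\tau+O(\tau^2)\big)\quad\text{as }\tau\to0.$$

Now use $N=n_1+n_2$ source samples. The matrix $D=\mathbb E\Sigma_N$ is diagonal, so
$$\mathcal L_{\rm par}(N,n_2)=\frac2{1/D_{11}+1/D_{ss}}.$$
As $L\to\infty$, the matrix $\Sigma_N$ increases to the inverse of $M=\operatorname{diag}(0,\dots,0,\tau^{-1})+U_1^TU_1$.

By the Schur complement formula, $(M^{-1})_{ss}$ is distributed as $(\tau^{-1}+\chi^2_{n_1})^{-1}$. Its mean is at least $(\tau^{-1}+n_1)^{-1}$. The entry $(M^{-1})_{11}$ is at least the corresponding entry of the inverse of the leading $n_2\times n_2$ block of $M$. That entry is distributed as $1/\chi^2_{n_1+1}$, whose mean is $1/(n_1-1)$, or infinity if $n_1=1$. By monotone convergence,
$$\lim_{L\to\infty}\mathcal L_{\rm par}(N,n_2)\ge\frac2{\tau^{-1}+2n_1-1}=2\tau\big(1-(2n_1-1)\tau+O(\tau^2)\big).$$
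Choosing $\tau$ small and then $L$ large proves (b).

**(c)** Take $s=1$, $d_1=n_1$, $\Gamma=I$, $\sigma_1^2=\eta^2$ and $\sigma_2^2=\eta$, with $0<\eta\le1$. Write $U_1=[z,Z]$, where $z$ is the common feature. The posterior variance of the common parameter given the source samples is
$$V=\frac1{1+z^T(\eta^2I+ZZ^T)^{-1}z}.$$
Let $g$ be the component of $z$ along a unit vector orthogonal to the columns of $Z$, and let $T=z^T(ZZ^T)^+z$. Then $g\sim\mathcal N(0,1)$ is independent of $T$, and
$$\frac1{1+g^2/\eta^2+T}\le V\le\frac1{1+g^2/\eta^2}.$$
Hence $\mathbb EV\ge\Pr(|g|\le\eta)\,\mathbb E(2+T)^{-1}\ge c\eta$, where $c>0$ depends only on $n_1$. Lemma 2 and Jensen's inequality give
$$\mathcal L_{\rm par}(n_1,N_2)=\mathbb E\frac1{1/\mathbb EV+\chi^2_{N_2}/\eta}\ge\frac\eta{c^{-1}+N_2}.$$

For sample transfer, use only one target sample, with input $h\sim\mathcal N(0,1)$. Bounding the density of $g$ by $(2\pi)^{-1/2}$ and integrating over $g$ gives
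$$\mathcal L_{\rm sam}(n_1,n_2)\le\mathbb E\frac1{1+h^2/\eta+g^2/\eta^2}\le\eta\sqrt{\pi/2}\ \mathbb E(1+h^2/\eta)^{-1/2}=o(\eta).$$
Letting $\eta\to0$ proves (c). ∎

## D Proof of Theorem 3

### D.1 The lower bound

We may assume $\sigma_1,\sigma_2>0$. Indeed, $\mathcal L_{\rm A}$ is nondecreasing in the noise levels by Lemma 7(i), and $\mathcal L_{\rm sam}$ is continuous as they decrease. Write $\Gamma=\operatorname{diag}(\tau_j)$.

*The design.* Let $v_1>0$ solve
$$\sigma_1^2+\sum_j\min\{\tau_j,v_1\}=(N_1-1)\,v_1.\tag{9}$$
A solution exists because the left side divided by $v_1$ decreases continuously from $\infty$ to $0$. Train the source on the $p$ features with $\tau_j>v_1$. In the notation of Lemma 7, Eq. (9) says that $\omega=(N_1-p-1)v_1$. Since $\omega>0$, we have $p\le N_1-2$. By Lemma 7(i), coordinate $j$ has mean squared error $\min\{\tau_j,v_1\}$, whether or not it was trained.

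Transfer the learned common parameters. Coordinate $j$ of the target then has error
$$\gamma_j=\begin{cases}\min\{\tau_j,v_1\}+\Xi_{jj},&j\le s,\\ \Xi_{jj},&j>s.\end{cases}$$
Let $v_2>0$ solve $\sigma_2^2+\sum_j\min\{\gamma_j,v_2\}=(N_2-1)v_2$. Train the features with $\gamma_j>v_2$ and freeze the others. As before, at most $N_2-2$ features are trained. Their starting values do not affect the result, so we may regard them as task-specific. This is an Option A design, and Lemma 7(i) gives
$$\mathcal L_{\rm A}(N_1,N_2)\le\operatorname{tr}D,\qquad D:=\operatorname{diag}(\min\{\gamma_j,v_2\}).\tag{10}$$

*A smaller prior.* Put
$$v=\min\{v_1,v_2\},\qquad\Gamma^\circ=\operatorname{diag}(\min\{\tau_j,v\}),\qquad\Xi^\circ=D-H\Gamma^\circ H^T .$$
The function $x\mapsto\min\{x,v_2\}$ is nondecreasing and $1$-Lipschitz, so $0\preceq\Xi^\circ\preceq\Xi$. Also $\Gamma^\circ\preceq\Gamma$. By Lemmas 1 and 2, replacing $(\Gamma,\Xi)$ by $(\Gamma^\circ,\Xi^\circ)$ does not increase $\mathcal L_{\rm sam}$. We use this smaller prior from now on. Since $v\le v_1$, Eq. (9) implies $\sigma_1^2+\operatorname{tr}\Gamma^\circ\ge(N_1-1)v$.

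Fix $U_2$ and apply Lemma 3. The matrix $\Gamma^\circ-\Gamma'$ has rank at most $k$ and norm at most $v$. Thus
$$\|\Gamma'\|\le v,\qquad\sigma_1^2+\operatorname{tr}\Gamma'\ge(N_1-k-1)v.$$
Let $c_1,c_2\in(0,1)$ be the two factors in (4). Eq. (5) and Lemma 6 give
$$\mathbb E_{U_1}F(\Sigma_{n_1})\succeq c_1\big(H'\Gamma'H'^T+\Xi'\big)=c_1\,\Pi_{U_2,\sigma_2}(D),$$
where the equality is (5) with $U=0$.

Finally, $\|D\|\le v_2$ and $\sigma_2^2+\operatorname{tr}D=(N_2-1)v_2$. A second application of Lemma 6 gives $\mathbb E\,\Pi_{U_2,\sigma_2}(D)\succeq c_2D$. Hence $\mathcal L_{\rm sam}(n_1,n_2)\ge c_1c_2\operatorname{tr}D$, and (10) proves (a). ∎

### D.2 The matching example

Let both tasks be noiseless, and put $L=N_1^3$. Use the following features:

- $s=N_2+2$ common features with prior variance $1$, and $w_2=w_1$;
- $N_1-N_2$ source-specific features with prior variance $1$;
- one source-specific and one target-specific feature with prior variance $L$.

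*Every design has error at least $(1-o(1))s$.* Consider a training step with $N$ samples. Suppose that $N+2$ coordinates have $\gamma_j\ge a>0$, and that one further coordinate has error at least $L$. We claim that each of the $N+2$ coordinates satisfies
$$\gamma_j'\ge\big(a^{-1}+5N^2/L\big)^{-1}.\tag{11}$$
This is clear if $j$ is not trained. If $j$ is trained and $p\le N+1$, then $\omega\ge(N+2-p)a$, and parts (i) and (ii) of Lemma 7 give $\gamma_j'\ge a$. If $p\ge N+2$, part (iii) gives
$$\gamma_j'\ge(1-\rho)^2a+\frac{\rho^2L}{5N^2}.$$
Minimizing over $\rho$ proves (11).

Apply (11) to the source with $a=1$. Every true common coordinate then enters the target task with error at least $(1+5N_1^2/L)^{-1}$, whether or not it is transferred. Applying (11) to the target, and using $N_2\le N_1$, gives
$$\mathcal L_{\rm alloc}(N_1,N_2)\ge\frac s{1+10/N_1}.\tag{12}$$

*An estimator that uses both data sets.* Set aside $\ell=\lfloor\sqrt m\rfloor$ target samples. In each remaining data set, project the samples onto the orthogonal complement of the column of the strong feature. This leaves $n_1'=n_1-1$ and $n_2'=n_2-\ell-1$ noiseless Gaussian samples. They involve only the $d=N_1+2$ parameters of variance one. Estimate these parameters by their projection onto the span of all the remaining inputs, which the outputs determine.

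Let $E\subset\mathbb R^d$ be the orthogonal complement of the target inputs, and let $P_E$ be the projection onto it. The subspace $E$ has dimension $d-n_2'$. The projections of the source inputs onto $E$ span a uniformly random subspace of dimension $n_1'$. Given $E$, the expected error covariance is therefore $(1-n_1'/(d-n_2'))P_E$. Its trace over the common coordinates is
$$R=\Big(1-\frac{n_1'}{d-n_2'}\Big)(s-n_2').$$
Now fit the strong target feature on the $\ell$ samples that were set aside. By Lemma 7(i), this adds $R/(\ell-2)$ to the error. Hence
$$\mathcal L_{\rm sam}(n_1,n_2)\le(1+o(1))\Big(1-\frac{\alpha_1}{\beta_1-\alpha_2}\Big)\Big(1-\frac{\alpha_2}{\beta_2}\Big)s .$$
Together with (12), this bounds the limit superior in (b). Part (a) with $k=n_2$, and $\mathcal L_{\rm A}\ge\mathcal L_{\rm alloc}$, give the matching limit inferior. ∎

## E Proof of Proposition 1

Put $\nu=n_1-1$, $\nu'=n_1+k+1$, $t=t_\nu(\Gamma)$ and $t'=t_{\nu'}(\Gamma)$. Lemma 5 gives
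$$\mathbb E\Sigma_{n_1}\preceq\Psi_t(\Gamma)\preceq(t'/t)\,\Psi_{t'}(\Gamma).$$
By Lemmas 1 and 2 and Eq. (8),
$$\mathcal L_{\rm par}(n_1,n_2)\le(t'/t)\,\mathbb E\operatorname{tr}F(\Psi_{t'}(\Gamma))\le(t'/t)\,\mathcal L_{\rm sam}(n_1,n_2).$$
It remains to bound $t'/t$.

*The underparameterized situation.* The function $f_\Gamma(x)-\sigma_1^2x$ is nondecreasing and at most $d_1$. Hence $\sigma_1^2(t'-t)\le k+2$ and $\sigma_1^2t\ge n_1-d_1-1$. This gives the first bound.

*The overparameterized situation.* Let $x\le t'$, and put $p_j=x\tau_j/(1+x\tau_j)$, where $\tau_j$ are the eigenvalues of $\Gamma$. Eq. (7) with $v=\|\Gamma\|$ and $M=r$ gives $p_j\le\nu'/r$. Therefore
$$x\,\frac{d}{dx}f_\Gamma(x)=\sigma_1^2x+\sum_jp_j(1-p_j)\ge(1-\nu'/r)\,f_\Gamma(x).$$
Dividing by $xf_\Gamma(x)$ and integrating from $t$ to $t'$ yields $\log(\nu'/\nu)\ge(1-\nu'/r)\log(t'/t)$. This gives the second bound. ∎
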